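# A Short Proof of Norm Convergence for EM-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hero and Fessler (1995) showed that an EM-type algorithm with a twice continuously differentiable objective and interior maximizers converges monotonically in norm on a ball where two conditions on averaged Hessians hold. They also identified its root convergence factor as a spectral radius. We give a short, self-contained proof of their theorem under the same assumptions. A single quadratic form, of the kind introduced by Lyapunov, yields both the upper bound on the rate of every convergent run and the matching worst-case lower bound. No canonical form, spectral projection, implicit function theorem or symmetry of the mixed Hessian is needed. We also derive their tomography result directly, for a strictly positive limit, and correct its constant.

*Key words and phrases:* EM algorithm, monotone convergence, root convergence factor, Stein equation, emission tomography.

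## 1. Introduction

The expectation-maximization (EM) algorithm of Dempster, Laird and Rubin (1977) replaces a difficult likelihood maximization by a sequence of easier ones, each determined by the current estimate. Penalized and approximate versions, such as that of Green (1990), have the same structure. Convergence of exact EM can be studied through the increase of the likelihood (Wu (1983)). Hero and Fessler (1995) studied the parameter error instead, for the whole class. Their Theorem 1 gives an invariant ball, an exact error recursion, monotone convergence in norm, and the asymptotic rate.

The first three conclusions come from the fundamental theorem of calculus, and for these we only condense the original argument. The substance lies in the fourth. Hero and Fessler pass to the limit in the recursion to obtain $\Delta\theta^{i+1}=M\Delta\theta^i+o(\|\Delta\theta^i\|)$, and then read off the spectral radius $\rho(M)$ as the rate. That the remainder cannot change the worst-case rate is itself a theorem, the linear convergence theorem of Ortega and Rheinboldt (1970, 10.1.4); see also Ortega and Rockoff (1966). The classical route to it has two stages. The upper bound, due to Ostrowski, uses a norm adapted to $M$. The lower bound separates the dominant components of the error in a Jordan basis and shows by induction that they remain dominant.

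Among later treatments, Mallik (2026) bounds the EM rate by constructing an adapted norm. Douc and Le Corff (2023) allow constraints and multiple maximizers but assume a symmetric mixed Hessian. They obtain the upper bound and, under further conditions, the exact rate of an individual run.

Here both stages are replaced by one inequality. For a trial rate $r$, we solve a linear equation to obtain a quadratic form $V$ satisfying $V(\Delta\theta^{i+1})\ge r^2V(\Delta\theta^i)$ near the fixed point. If $r>\rho(M)$, then $V$ is negative definite and the inequality is the upper bound. If $r<\rho(M)$, then $V$ is positive somewhere and the same inequality is the lower bound. The bound $\rho(M)<1$ follows without a separate argument.

The device is borrowed from the proofs of stability and instability by linear approximation of Lyapunov (1892). For its discrete form see Stein (1952), LaSalle (1986), and Ignatyev and Ignatyev (2011). Our contribution is the resulting proof of the Hero–Fessler theorem.

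Two examples follow the proof. In the linear Gaussian model $V$ can be written down explicitly. In emission tomography one differentiation gives eventual monotone convergence of the logarithms of the iterates, provided the limit is strictly positive.

## 2. The Archetype Algorithm

Let $\Theta\subset\mathbb R^p$ be open and let $Q:\Theta\times\Theta\to\mathbb R$. A *run* of the A-algorithm is any sequence in $\Theta$ with

$$\theta^{i+1}\in\operatorname*{argmax}_{\theta\in\Theta}Q(\theta,\theta^i),\qquad i=0,1,\ldots. \tag{1}$$

Ties may be broken arbitrarily. Let $\theta^*$ be a fixed point, that is, a maximizer of $Q(\cdot,\theta^*)$, and put $\Delta\theta^i=\theta^i-\theta^*$. We write $\|\cdot\|$ for a given vector norm and its induced matrix norm, $|\cdot|$ for the Euclidean norm, and $\rho(\cdot)$ for the spectral radius.

For a run converging to $\theta^*$, let

$$R=\limsup_{i\to\infty}\|\Delta\theta^i\|^{1/i}.$$

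This number is unaffected by changing the norm or deleting initial terms. The *root convergence factor* $R^*$ of the algorithm at $\theta^*$ is the supremum of $R$ over all such runs (Ortega and Rheinboldt (1970, Section 9.2)).

Suppose $Q$ is twice continuously differentiable. Let $\nabla^{10}Q$ be its gradient in the first argument, written as a column. Let $\nabla^{20}Q$ and $\nabla^{11}Q$ be the Jacobians of $\nabla^{10}Q$ in the first and second arguments. Set

$$
\begin{aligned}
A_1(\theta,\bar\theta)&=-\int_0^1\nabla^{20}Q\big(\theta^*+t(\theta-\theta^*),\ \theta^*+t(\bar\theta-\theta^*)\big)\,dt,\\
A_2(\theta,\bar\theta)&=\int_0^1\nabla^{11}Q\big(\theta^*+t(\theta-\theta^*),\ \theta^*+t(\bar\theta-\theta^*)\big)\,dt,
\end{aligned}\tag{2}
$$

and $S(\bar\theta)=\{\theta\in\Theta:Q(\theta,\bar\theta)\ge Q(\bar\theta,\bar\theta)\}$.

**Definition 1.** $\mathcal R_+$ denotes an open ball $\{\theta:\|\theta-\theta^*\|<\delta\}\subset\Theta$ with the following property. There is an $\alpha\in[0,1)$ such that, for all $\bar\theta\in\mathcal R_+$ and $\theta\in S(\bar\theta)$,

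$$A_1(\theta,\bar\theta)\ \text{is positive definite}\quad\text{and}\quad\big\|A_1(\theta,\bar\theta)^{-1}A_2(\theta,\bar\theta)\big\|\le\alpha. \tag{3}$$

As in the original, (3) presupposes that the segments in (2) lie in $\Theta$. Hero and Fessler take the largest such ball, but maximality will not be used.

**Theorem 1** (Hero and Fessler (1995)). *Let $\theta^*$ be a fixed point of (1). Assume that (i) $Q(\cdot,\bar\theta)$ attains its maximum in the open set $\Theta$ for every $\bar\theta\in\Theta$; (ii) $Q$ is twice continuously differentiable; and (iii) $\theta^0\in\mathcal R_+$. Then*

1. *every $\theta^i$ belongs to $\mathcal R_+$;*
2. *$\Delta\theta^{i+1}=M_i\,\Delta\theta^i$, where $M_i=A_1(\theta^{i+1},\theta^i)^{-1}A_2(\theta^{i+1},\theta^i)$;*
3. *$\|\Delta\theta^{i+1}\|\le\alpha\|\Delta\theta^i\|$, so the error tends to zero monotonically and at least linearly;*
4. *with $M=[-\nabla^{20}Q(\theta^*,\theta^*)]^{-1}\nabla^{11}Q(\theta^*,\theta^*)$, we have $M_i\to M$, and the root convergence factor is*
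$$R^*=\rho(M)\le\alpha<1.$$

Beyond calculus and elementary linear algebra, the proof uses only the familiar fact that $T^n\to0$ when $\rho(T)<1$. (The rational function $(I-\zeta T)^{-1}$ then has no pole in the closed unit disc, so its Taylor series $\sum\zeta^nT^n$ converges at $\zeta=1$.)

**Proof of Theorem 1.** *Parts 1–3.* Suppose $\theta^i\in\mathcal R_+$. Since $\theta^{i+1}\in S(\theta^i)$, condition (3) holds at $(\theta^{i+1},\theta^i)$. A gradient vanishes at an interior maximum, so

$$t\mapsto\nabla^{10}Q(\theta^*+t\Delta\theta^{i+1},\ \theta^*+t\Delta\theta^i)$$

is zero at $t=0$ and at $t=1$. Its derivative therefore integrates to zero, which says that $A_1\Delta\theta^{i+1}=A_2\Delta\theta^i$. By (3), this gives $\Delta\theta^{i+1}=M_i\Delta\theta^i$ and $\|\Delta\theta^{i+1}\|\le\alpha\|\Delta\theta^i\|$. Hence $\theta^{i+1}\in\mathcal R_+$, and induction proves parts 1–3.

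*Part 4.* Since $\theta^*\in S(\theta^*)$, the matrix $A_1(\theta^*,\theta^*)$ is invertible. Thus $A_1^{-1}A_2$ is continuous at $(\theta^*,\theta^*)$, where it equals $M$. By part 3, $M_i$ is arbitrarily close to $M$ whenever $\theta^i$ is close enough to $\theta^*$, uniformly over all runs. In particular, $M_i\to M$.

The linear map $H\mapsto M^\top HM$ on real symmetric matrices has finitely many eigenvalues. Take any $r>0$ such that $r^2$ is not one of them, and put $T=M/r$. Then the Stein equation $T^\top HT-H=I$ has a symmetric solution $H$, and $V(u)=u^\top Hu$ satisfies

$$V(Tu)=V(u)+|u|^2. \tag{4}$$

For $\theta^i$ in a small enough ball $U\subset\mathcal R_+$ centered at $\theta^*$, the matrix $r^{-2}M_i^\top HM_i-H$ is close to $I$ and hence positive definite. So $V(\Delta\theta^{i+1})\ge r^2V(\Delta\theta^i)$. A run started in $U$ stays there by part 3, and therefore satisfies

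$$V(\Delta\theta^i)\ge r^{2i}\,V(\Delta\theta^0),\qquad i=0,1,\ldots. \tag{5}$$

*Suppose $r>\rho(M)$.* By (4), $V(T^nu)$ is nondecreasing in $n$, and it tends to $0$. Thus $V(u)+|u|^2=V(Tu)\le0$, and (5) gives

$$|\Delta\theta^i|^2\le-V(\Delta\theta^i)\le r^{2i}\,|V(\Delta\theta^0)|.$$

Every run converging to $\theta^*$ enters $U$, so $R^*\le r$.

*Suppose $r<\rho(M)$.* Then $T$ has an eigenvector $z=x+\sqrt{-1}\,y$, with $x,y$ real, whose eigenvalue satisfies $|\lambda|>1$. Multiplying the Stein equation by $\bar z^\top$ on the left and $z$ on the right gives

$$(|\lambda|^2-1)\big(V(x)+V(y)\big)=|z|^2>0.$$

So $V$ is positive at $x$ or at $y$. Scaling that vector down, we can start a run in $U$ with $V(\Delta\theta^0)>0$. Since $V(u)\le c|u|^2$ for some constant $c>0$, (5) gives $R^*\ge r$.

Only finitely many $r$ were excluded, so $R^*=\rho(M)$. Finally, $R^*\le\alpha$ by part 3. ∎

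The next two remarks concern the reading of the statement and are not needed for the proof above.

**Remark 1.** The original definition of $\mathcal R_+$ could be read as allowing $\alpha$ to depend on $\bar\theta$. The proof covers this reading too. Its first paragraph still gives $\|\Delta\theta^{i+1}\|\le\|\Delta\theta^i\|$. Choose a closed ball $\bar B\subset\mathcal R_+$ of positive radius, centered at $\theta^*$ and containing $\theta^0$. For runs started in $\bar B$, all pairs $(\theta^{i+1},\theta^i)$ lie in the compact set $\{(\theta,\bar\theta)\in\bar B\times\bar B:\theta\in S(\bar\theta)\}$. The maximum of $\|A_1^{-1}A_2\|$ on this set is less than one and serves as $\alpha$.

**Remark 2.** Part 4 must refer to the worst case over runs. If $Q(\theta,\bar\theta)=-\frac12|\theta-M\bar\theta|^2$ with $M=\operatorname{diag}(1/2,1/4)$, the run from $(0,1)^\top$ has $R=1/4<\rho(M)$.

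However, under the assumptions of Theorem 1 some run has $R=\rho(M)$ exactly. Take $r$ and $V$ as in the proof, and any run converging to $\theta^*$. Choose $s_-<r<s_+$ close to $r$. After deleting initial terms, continuity gives

$$V(\Delta\theta^{i+1})\ge s_\pm^2\big(V(\Delta\theta^i)+\tfrac12|\Delta\theta^i|^2\big)\quad\text{for all } i.$$

If some $V(\Delta\theta^i)$ is positive, then $R\ge s_+$. Otherwise $\frac12|\Delta\theta^i|^2\le-V(\Delta\theta^i)\le s_-^{2i}|V(\Delta\theta^0)|$, and $R\le s_-$. In both cases $R\ne r$. Hence $R$ takes only finitely many values, and its supremum is attained. This finiteness is a weak form of Perron's theorem on difference equations (see Pituk (2002)).

## 3. Examples

We revisit the two models treated by Hero and Fessler.

### 3.1. The linear Gaussian model

Let $F_X$ and $F_Y$ be the Fisher information matrices of the complete and incomplete data, with $F_Y$ positive definite and $F_X-F_Y$ nonnegative definite. Up to terms free of $\theta$,

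$$Q(\theta,\bar\theta)=\theta^\top(F_X-F_Y)\bar\theta+\theta^\top g-\tfrac12\theta^\top F_X\theta,$$

where the vector $g$ depends on the data. Thus $A_1=F_X$, $A_2=F_X-F_Y$ and $M_i=M=I-F_X^{-1}F_Y$. This matrix is self-adjoint for the inner product $u^\top F_Xv$, with eigenvalues $m_j\in[0,1)$. In the corresponding norm, Theorem 1 applies with $\mathcal R_+=\mathbb R^p$ and $\alpha=\max_jm_j$.

In coordinates where $F_X=I$ and $M$ is diagonal, the form used in the proof is

$$V(u)=\sum_{j=1}^p\frac{r^2}{m_j^2-r^2}\,u_j^2.$$

Components that decay more slowly than $r^i$ receive positive weight, and the others negative weight. The Stein equation makes this separation automatically, even when $M$ cannot be diagonalized.

### 3.2. Emission tomography

Let $(P_{d|b})$ be a nonnegative $m\times p$ system matrix with full column rank and no zero row, and let the counts $Y_d$ be positive. Put $P_b=\sum_dP_{d|b}$ and $\mu_d(\theta)=\sum_bP_{d|b}\theta_b$. The EM algorithm of Shepp and Vardi (1982) is

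$$\theta_b^{i+1}=\frac{\theta_b^i}{P_b}\sum_{d=1}^m\frac{Y_dP_{d|b}}{\mu_d(\theta^i)},\qquad b=1,\ldots,p. \tag{6}$$

Suppose the iterates are positive and converge to a strictly positive $\theta^*$. Taking limits gives $\sum_dY_dP_{d|b}/\mu_d(\theta^*)=P_b$. Following Hero and Fessler, use the coordinates $\tau=\ln\theta$. Then (6) is a smooth map whose Jacobian at $\ln\theta^*$ is $J=I-D^{-1}K$, where

$$D=\operatorname{diag}(P_b\theta_b^*),\qquad K_{bc}=\theta_b^*\theta_c^*\sum_{d=1}^m\frac{Y_dP_{d|b}P_{d|c}}{\mu_d(\theta^*)^2}.$$

The matrix $D^{-1}K$ has nonnegative entries and unit row sums. It is also self-adjoint for the inner product $u^\top Dv$, and positive definite by the rank assumption. Its eigenvalues therefore lie in $(0,1]$. In the norm

$$\|u\|^2=\sum_{b=1}^pP_b\theta_b^*u_b^2 \tag{7}$$

we thus have $\|J\|=\rho(J)<1$, and so $\|\Delta\tau^{i+1}\|\le(\rho(J)+o(1))\|\Delta\tau^i\|$. This proves the following result.

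**Theorem 2.** *Under the above assumptions on $(P_{d|b})$ and $Y$, suppose that positive iterates (6) converge to a strictly positive $\theta^*$. Then $\rho(J)<1$, and for each $\alpha\in(\rho(J),1)$ and all sufficiently large $i$,*

$$\|\ln\theta^{i+1}-\ln\theta^*\|\le\alpha\,\|\ln\theta^i-\ln\theta^*\|$$

*in the norm (7).*

Theorem 2 of Hero and Fessler states this inequality with $\alpha=\rho(J)$, their matrix $[B+C]^{-1}C$ being similar to $J$. That endpoint can fail. Take

$$(P_{d|b})=\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix},\qquad Y=\begin{pmatrix}3\\1\end{pmatrix},\qquad\theta^*=\begin{pmatrix}2\\2\end{pmatrix}.$$

The eigenvalues of $J$ are $0$ and $2/3$. For $0<x<1$, the iteration sends $(2-2x,\,2+2x)$ to the point of the same form with $x$ replaced by $2x/(3-x)$. Hence $x$ decreases to zero through positive values. At such a point,

$$\|\ln\theta-\ln\theta^*\|^2=2\ln^2(1-x)+2\ln^2(1+x)=4x^2\big(1+O(x^2)\big).$$

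The ratio of successive error norms is therefore $\frac23+\frac29x+O(x^2)$, which exceeds $\rho(J)$ at every sufficiently late iteration. Their conclusion of eventual monotone convergence is unaffected.

## 4. Concluding Comments

Theorem 1 rests on one integration along a segment and one linear matrix equation. The rate argument uses only that small balls are invariant and that the matrices in the error recursion approach $M$ near the fixed point. For this reason, multiple maximizers, complex eigenvalues and nontrivial Jordan blocks require no special treatment.

Like the original theorem, the proof needs the gradient to vanish at each maximizer. It does not cover maxima on the boundary of the parameter space, such as tomographic estimates with zero pixels.
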